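# Measuring Model Fit in One Pass: Beyond Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

How far a dataset is from having independent attributes can be estimated from a small sketch, which makes this question tractable for streaming and distributed data. Attributes are seldom independent, however, and are more often modeled as independent given some hidden variables. Judging such a model appears to require fitting it, and its parameters alone take memory linear in the alphabet size. We show that the quality of the best fit can be estimated without storing a fit. For at most $\bar m$ records with $q$ attributes over an alphabet of size $d$, we give a one-pass linear sketch of $\mathrm{poly}(q,r,1/\varepsilon,\log d,\log\bar m)$ bits. It determines, within $\varepsilon$, the total variation distance to the nearest mixture of $r$ product distributions, the nearest $r$-state inhomogeneous hidden Markov model, or the nearest $r$-state latent model on a given tree. No assumption is made on the data. We also prove that the error has to be additive and that polynomial dependence on $r$ is necessary.

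## 1 Introduction

Many datasets can be read only once, or are divided among clients that cannot send their records to a server. Linear sketches serve both situations. Each record updates a short list of counters, and the lists of different clients add up to the list of the pooled data. A basic task is to decide from these counters whether a statistical model describes the data.

For independence, this task has a long history. Indyk and McGregor [1] introduced the problem of estimating the total variation distance between the joint distribution of a stream and the product of its marginals. For $q$ attributes with $d$ values each, Braverman and Ostrovsky [2] gave a $(1\pm\varepsilon)$-approximation in space polylogarithmic in $d$ and doubly exponential in $q$. Li, Woodruff and Yasuda [3] reduced the space to $2^{O(q^2)}(\varepsilon^{-1}q\log d)^{O(q)}$. McGregor and Vu [4] took up the open problem of treating more general dependencies. They found that testing a fully observed Bayesian network can already require space linear in $d$.

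The other standard way to express dependence is through hidden variables, as in mixture models, hidden Markov models and phylogenetic trees [5, 6]. Here the reference distribution is the solution of a nonconvex problem with about $qrd$ unknowns. One can apply an $\ell_1$ sketch [7] to every member of a net of models, but its size is then linear in $d$. To our knowledge, no sketch of size sublinear in $d$ was known to estimate the best fit to arbitrary accuracy. We give one whose size is polylogarithmic in $d$ and polynomial in the number of attributes, the number of hidden states and the inverse accuracy.

The paper makes three contributions.

1. We determine what kind of guarantee is possible. In contrast with independence, any multiplicative approximation needs $\Omega(d)$ bits, even for two attributes and three mixture components. Constant additive error with $r$ components needs $\Omega(\sqrt r)$ bits.
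2. We show that the best global fit can be certified by local comparisons, each involving at most three blocks of attributes. The comparisons use only ratios of pooled counts, and their errors add along the tree.
3. We give an algorithm, TreeFit, that estimates the best fit simultaneously for all values of the hidden parameters. It therefore also finds nearly optimal mixing weights and transition matrices.

## 2 Preliminaries

### 2.1 Counting sketches

A dataset is a function $f:[d]^q\to\mathbb Z_{\ge0}$, where $d,q\ge2$. Its size $m=\sum_yf(y)$ satisfies $1\le m\le\bar m$ for a known bound $\bar m$, and its empirical distribution is $P=f/m$.

A *counting sketch* draws subsets $A_1,A_2,\ldots$ of $[d]^q$ independently of the data and stores the counts $f(A_i)$. Its *size* is the number of bits in the counters and in the random seeds describing the subsets. The counters can be kept modulo $\bar m+1$. Thus the sketch can be maintained in one pass under insertions and deletions. Clients that share the seeds can compute it by sending one message each.

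### 2.2 Distances and ratios

For distributions $P$ and $M$,
$$\mathrm{TV}(P,M)=\tfrac12\|P-M\|_1=1-\sum_y\min\{P(y),M(y)\}.$$

A *block* is a set $I\subseteq[q]$ of attributes. For $y\in[d]^I$, we write $f(y)$ and $P(y)$ for the marginal count and probability, and $\Omega_I=\{y\in[d]^I:P(y)>0\}$. The empty block has a single value $\emptyset$, of probability one. For values $y_i\in\Omega_{I_i}$ on disjoint blocks, the *dependence ratio* is
$$W(y_1,\dots,y_h)=\frac{P(y_1,\dots,y_h)}{P(y_1)\cdots P(y_h)}.$$
We only use $h\le3$. The symbols $\cdot$ and $\circ$ denote the inner product and the entrywise product of vectors.

## 3 Problem formulation

Fix a rooted tree with leaves $1,\dots,q$ in which every internal node has two children.

**Definition 3.1 (Latent tree model).** Each node has a hidden state in $[r]$. The state of the root has law $\pi$. The state of any other node $v$ is drawn from the row of a stochastic matrix $T_v$ indexed by the state of its parent. Leaf $k$ in state $s$ emits attribute $k$ from a distribution $\phi_k(\cdot\mid s)$ on $[d]$. We call $\theta=(\pi,(T_v)_v)$ the *hidden parameters* and $\phi$ the *emissions*, and write $M_{\theta,\phi}$ for the law of the emitted record. The *misfit* of $\theta$ is
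$$D(\theta)=\min_\phi\ \mathrm{TV}(P,M_{\theta,\phi}).$$

The distance from $P$ to each of the following classes is the minimum of $D(\theta)$ over a suitable set of hidden parameters, as checked in Appendix A.

**Product distributions.** This is the case $r=1$. The nearest product distribution need not be the product of the marginals.

**Mixtures of $r$ products.** These are also called latent class models. For $q=2$ they are the probability matrices of nonnegative rank at most $r$.

**Hidden Markov models.** There are $r$ states, and transitions and emissions may vary with the position.

The fit of the pooled data cannot be read from the fits of the clients. For example, a client with one record always has a product distribution, whatever the pooled data are. We therefore ask two questions.

1. Which approximations of the misfit are out of reach of small sketches?
2. Can the misfit be estimated in far less space than the emissions occupy?

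Section 4 rules out multiplicative approximation. Section 5 answers the second question affirmatively for additive approximation.

## 4 Limits of one-pass algorithms

The following bounds hold for all randomized one-pass algorithms with success probability $2/3$, even without deletions. Proofs are deferred to the appendix.

**Theorem 4.1 (No multiplicative approximation).** Let $q=2$. Deciding whether $P$ is a mixture of three product distributions requires $\Omega(d)$ bits, on streams of length $O(d^3)$. Hence so does approximating the distance to this class within any finite factor.

The reason is that exact membership can depend on a single symbol, and the end of the stream can determine which one. Additive error removes this obstacle, but leaves a cost in the number of hidden states.

**Theorem 4.2 (Dependence on $r$).** Let $q=2$, let $r$ be a multiple of four, and let $d=2r$. Estimating the distance to mixtures of $r$ products within $1/25$ requires $\Omega(\sqrt r)$ bits.

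Thus a sketch of size polylogarithmic in $d$ can at best offer additive error with polynomial dependence on $r$. The next section attains this.

## 5 Beyond independence

We begin with the information that a counting sketch can provide. It can simulate independent samples from any prescribed blocks, and report their dependence ratios two or three at a time.

**Lemma 5.1 (Ratios from counts).** Fix nonempty blocks $I_1,\dots,I_S$, a cap $B\ge1$ and $\kappa\in(0,1)$. There is a counting sketch of size $\mathrm{poly}(S,B,1/\kappa,q,\log d,\log\bar m)$ that reports a number $\widehat W\ge0$ for every pair and triple of indices with disjoint blocks. It can be coupled with independent samples $y_i\in\Omega_{I_i}$ from the marginals of $P$ so that, with probability at least $0.99$, all these pairs and triples satisfy
$$\bigl|\min\{\widehat W,B\}-\min\{W,B\}\bigr|\le\kappa.$$

The cost of this construction is exponential in the number of blocks in a ratio, so we cannot apply it to all $q$ attributes together. Instead, we summarize each subtree by how well it fits the data in every possible context.

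For a node $v$, let $I_v$ be the set of leaves below it. Put $\Omega_v=\Omega_{I_v}$ and $\Omega_v^{\rm out}=\Omega_{[q]\setminus I_v}$. If $v$ has children $u,w$, define
$$b\star b'=(T_ub)\circ(T_wb'),\qquad b,b'\in\mathbb R_+^r.$$
In expectations, $x$, $z$ and $z'$ are drawn *independently* from their marginals under $P$.

**Definition 5.2 (Labelings and profiles).** A *labeling* $b$ of $v$ assigns to each $z\in\Omega_v$ a finitely supported random vector $b(z)\in\mathbb R^r_+$. Its *mass* is $\max_s\mathbb E\,b(z)_s$. Its *profile* is
$$\Gamma[b](x,\rho)=\mathbb E_{z,b}\min\{W(x,z),\ \rho\cdot b(z)\},\qquad x\in\Omega_v^{\rm out},\ \rho\in\mathbb R_+^r.$$
For labelings $b,b'$ of the children of $v$, drawn independently, the *joint profile* at $v$ is
$$\Gamma[b,b'](x,\rho)=\mathbb E_{z,z',b,b'}\min\{W(x,z,z'),\ \rho\cdot(b(z)\star b'(z'))\}.$$
For two profiles of either kind at $v$ and $t\ge0$, we write $\Gamma\preceq_t\Gamma'$ if
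$$\mathbb E_x\sup_{\rho\ge0}\bigl\{\Gamma(x,\rho)-\Gamma'(x,\rho)-t\|\rho\|_1\bigr\}\le t.$$

Every model gives labelings. Let $\beta_v(z)_s$ be the probability that the leaves below $v$ emit $z$ when $v$ is in state $s$, and set $b_v^\phi(z)=\beta_v(z)/P(z)$. This labeling has mass at most one. Since $\beta_v(z,z')=\beta_u(z)\star\beta_w(z')$ and $\star$ is bilinear,
$$\Gamma[b_v^\phi](x,\rho)=\sum_{y}\min\{P(y\mid x),\rho\cdot\beta_v(y)\}=\Gamma[b_u^\phi,b_w^\phi](x,\rho).\tag{1}$$
At the root, the value of (1) at $(\emptyset,\pi)$ is $1-\mathrm{TV}(P,M_{\theta,\phi})$.

The relation $\preceq_t$ is designed so that an error does not grow when it passes from a child to its parent.

**Lemma 5.3 (Substitution).** Let $b,c$ be labelings of one child of $v$ with $\Gamma[b]\preceq_t\Gamma[c]$. If $b'$ is a labeling of the other child with mass at most one, then $\Gamma[b,b']\preceq_t\Gamma[c,b']$.

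Our decoder will search over labels of sampled values only. The next lemma prevents overfitting: whatever such labels achieve on the sample, some labeling achieves on the whole distribution. Let $\Omega$ be a finite probability space, $\mathcal A$ a finite label set, and $\mathcal G$ a finite family of tests $g:\Omega\times\mathcal A\to[0,B]$. Given samples $z_1,\dots,z_n$, an $\mathcal A$-valued labeling $b$ *matches* $a\in\mathcal A^n$ if
$$\Bigl|\mathbb E\,g(z,b(z))-\frac1n\sum_{i}g(z_i,a_i)\Bigr|\le\kappa\qquad\text{for all }g\in\mathcal G.$$

**Lemma 5.4 (Transfer).** Let $0<\kappa\le B$ and $\zeta\in(0,1)$. Draw $n\ge300(B/\kappa)^4\ln(2|\mathcal A|)\ln(2|\mathcal G|/\zeta)$ independent samples. Each of the following holds with probability at least $1-\zeta$.

(a) A deterministic labeling $b$, fixed in advance, matches $(b(z_1),\dots,b(z_n))$.

(b) Every $a\in\mathcal A^n$ is matched by some labeling.

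We now describe the algorithm. For $\varepsilon\in(0,1)$, set
$$\kappa=\frac1{\lceil80q/\varepsilon\rceil},\quad H=\frac r\kappa,\quad\eta=\frac{\kappa}{2rH^2},\quad B=rH^3,\quad\mathcal A=\{0,\eta,2\eta,\dots,H\}^r.$$
With $G=r+2d^q|\mathcal A|^2$, the sample sizes are
$$n=\bigl\lceil300(B/\kappa)^4\ln(2|\mathcal A|)\ln(400qG)\bigr\rceil,\qquad N=\bigl\lceil(B/\kappa)^2\bigl(3n\ln|\mathcal A|+\ln(200q)\bigr)\bigr\rceil.$$
Both are $\mathrm{poly}(q,r,1/\varepsilon)\log d$. For $\rho\in\mathbb R_+^r$, let $\lfloor\rho\rfloor$ be the entrywise largest element of $\mathcal A$ that is at most $\rho$.

> **Algorithm 1 (TreeFit).**
>
> **Sketch.** Use Lemma 5.1 to simulate samples $z_{v,1},\dots,z_{v,n}\in\Omega_v$ for each non-root node $v$, and $x_{v,1},\dots,x_{v,N}\in\Omega_v^{\rm out}$ for each internal non-root node $v$.
>
> **Decode$(\theta)$.** A *certificate* assigns a tuple $a_v\in\mathcal A^n$ to each non-root node. For a node $v$ with children $u,w$, let
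> $$\widehat J_v(x,\rho)=\frac1{n^2}\sum_{i,j}\min\{\widehat W(x,z_{u,i},z_{w,j}),\ \rho\cdot(a_{u,i}\star a_{w,j})\},$$
> and, if $v$ is not the root,
> $$\widehat\Gamma_v(x,\rho)=\frac1n\sum_i\min\{\widehat W(x,z_{v,i}),\ \rho\cdot a_{v,i}\}.$$
> The certificate is *valid* if:
>
> (V1) $\frac1n\sum_i(a_{v,i})_s\le1+\kappa$ for all non-root $v$ and all $s\in[r]$;
>
> (V2) $\frac1N\sum_{l}\max_{\rho\in\mathcal A}(\widehat\Gamma_v-\widehat J_v)(x_{v,l},\rho)\le9\kappa$ for all internal non-root $v$.
>
> Its *value* is $\widehat J_{\rm root}(\emptyset,\lfloor\pi\rfloor)$. Return one minus the largest value of a valid certificate.

The sketch does not depend on $\theta$, and the zero certificate is always valid. Condition (V2) says that the labels of a node claim no better fit than those of its children support. It allows $n^2$ pairs of samples to be replaced by $n$ new samples, so the representation does not grow along the tree.

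**Theorem 5.5 (Misfit in one pass).** Let $\varepsilon,\delta\in(0,1)$. There is a counting sketch of size
$$\mathrm{poly}(q,r,1/\varepsilon,\log d,\log\bar m)\cdot\log(2/\delta),$$
consisting of independent copies of Algorithm 1, that defines an estimate $\widehat D$ with the following property. For every dataset, with probability at least $1-\delta$,
$$|\widehat D(\theta)-D(\theta)|\le\varepsilon\qquad\text{simultaneously for all }\theta.$$
The update time and the working space of the decoder are polynomial in the size of the sketch.

**Corollary 5.6 (Best fit).** On the same event, for every nonempty set $\Theta$ of hidden parameters, $\min_\Theta\widehat D$ is within $\varepsilon$ of $\inf_\Theta D$. Any minimizer $\hat\theta$ satisfies $D(\hat\theta)\le\inf_\Theta D+2\varepsilon$. In particular, the distance to each class in Section 3 can be estimated within $\varepsilon$ in one pass and $\mathrm{poly}(q,r,1/\varepsilon,\log d,\log\bar m)$ space.

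*Remark 5.7.* A model with fewer states is obtained by leaving states unused. One sketch therefore gives the misfit for every number of states up to $r$, and can be used to choose that number.

## 6 Past works

The closest results are the independence sketches of [1, 2, 3]. They estimate the distance to the product of the marginals, which determines the distance to the nearest product only within a factor $q+1$. The guarantees of [2, 3] are multiplicative and are not implied by ours. Theorem 4.1 shows that such guarantees cannot extend to mixtures. For matrices, entrywise $\ell_1$ low-rank approximation without sign constraints is studied in [8, 9]. Those works aim to compute the factors, whose description is at least linear in the dimension. Hur et al. [10] recover a tensor train from sketches taken across its cuts. Our sketch is also organized by cuts, but it applies to arbitrary data and does not store the cores.

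Several ideas in our proofs have earlier sources. Compressing a partial computation after each coordinate was used by Feng, Liu and Liu [11] to approximate total variation distance. Bhattacharyya, Cormode, Fu and Meel [12] propagate coresets through structured circuits for the same purpose. In both works the two distributions are given explicitly. Lemma 5.4 is in the spirit of sampling theorems for dense constraint satisfaction [13, 14], and its proof combines Maurey's sparsification [15] with the minimax theorem. Lemma 5.1 adapts the hashing approach to $\ell_1$ sampling [16, 17], with products of hash functions as in [1, 2, 3]. Theorem 4.1 uses the description of nonnegative rank by nested polygons [18]. Theorem 4.2 uses the cycle construction of Verbin and Yu [19], and related reductions for singular values appear in [20].

## 7 Conclusion

We showed that the distance from a dataset to the best latent tree model can be estimated from pooled counts, in space polynomial in the numbers of attributes and hidden states and polylogarithmic in the alphabet size. The additive form of the error and a polynomial dependence on the number of states are both unavoidable.

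**Limitations.** The exponents in our space bound are large and have not been optimized. The decoder uses exhaustive search, and takes time $d^{\mathrm{poly}(q,r,1/\varepsilon)}$ times a polynomial in the sketch size. The tree must be chosen before the data are read, and emissions at different leaves cannot be tied. Finally, as in [1, 2, 3, 4], the target is the empirical distribution. Conclusions about a population need a separate bound on the sampling error.

## Appendix A. Model classes

**Mixtures of $r$ products.** Take any tree and let every $T_v$ be the identity. Then $M_{\theta,\phi}(y)=\sum_s\pi_s\prod_k\phi_k(y_k\mid s)$. Product distributions are the case $r=1$.

**Hidden Markov models.** Take internal nodes $v_1,\dots,v_{q-1}$, with root $v_1$, and let $v_q$ denote leaf $q$. For $k<q$, the children of $v_k$ are leaf $k$ and $v_{k+1}$. Put the identity on the edge to leaf $k$ and the $k$-th transition matrix on the edge to $v_{k+1}$. The states of the leaves then form an arbitrary Markov chain on $[r]$.

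## Appendix B. Proofs for Section 4

Both proofs use the usual reduction from one-way communication. Alice runs the algorithm on her records and sends its memory to Bob, who continues with his records.

**Proof of Theorem 4.1.** In the Index problem, Alice holds $A\subseteq[h]$, Bob holds $i\in[h]$, and Bob must decide whether $i\in A$. Its randomized one-way complexity is $\Omega(h)$ [21]. Let $d\ge4$ and $h=d-3$.

Encode a rational point $(x,y)\in[0,1]^2$ as a row of the count matrix $f$ proportional to $(x,1-x,y,1-y,0,\dots,0)$. Suppose the encoded points are not collinear. We claim that $P$ is a mixture of three products if and only if some triangle inside the unit square contains all the points.

Indeed, the rows span the three-dimensional space of vectors $e$ supported on the first four coordinates with $e_1+e_2=e_3+e_4$. In a mixture of three products, the three distributions of the second attribute must span this space. Hence they encode three points of the square, and every normalized row is a convex combination of them. Conversely, such convex combinations give a mixture.

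Let $t_j=j/(8h)$, and let $p_j=(x_j,y_j)$ be defined by
$$x_j-y_j=t_j,\qquad x_j+y_j=\tfrac12+t_j^2.$$
Both coordinates lie in $[0,1/3]$. Alice inserts a row for each $p_j$ with $j\in A$. Bob inserts three rows for the vertices of the triangle
$$\Delta=\mathrm{conv}\{(1,1),(\alpha,0),(0,\beta)\},\qquad\alpha=\frac c{1-2t_i},\quad\beta=\frac c{1+2t_i},\quad c=\tfrac12-t_i^2+t_1^2.$$
Here $\alpha,\beta\in[3/8,2/3]$. The coordinates of each point have a common denominator $O(h^2)$, so the stream has length $O(d^3)$.

The only triangle in the square containing $\Delta$ is $\Delta$ itself. To see this, note that such a triangle has the extreme point $(1,1)$ as a vertex. The point $(\alpha,0)$ lies in the hull of its vertices on the bottom side, and $(0,\beta)$ lies in the hull of its vertices on the left side. If both remaining vertices were on the bottom side, only the origin could be a vertex on the left side, which is impossible since $\beta>0$. So exactly one vertex is on the bottom side, and it equals $(\alpha,0)$. The left side is symmetric.

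Finally,
$$\frac{x_j}\alpha+\frac{y_j}\beta-1=\frac{(t_j-t_i)^2-t_1^2}{c}.$$
For $j=i$ this is negative, so $p_i\notin\Delta$. For $j\ne i$ it is nonnegative. Since also $x_j\le\alpha$ and $y_j\le\beta$, the point $p_j$ lies in the hull of $(\alpha,0)$, $(0,\beta)$ and $(\alpha,\beta)$. The last point belongs to $\Delta$: its barycentric coordinates are $\omega$, $1-\omega/\alpha$ and $1-\omega/\beta$, where $\omega=(1/\alpha+1/\beta-1)^{-1}\le\min\{\alpha,\beta\}$. Thus $P$ is a mixture of three products exactly when $i\notin A$. ∎

**Proof of Theorem 4.2.** In Boolean Hidden Matching, Alice holds $x\in\{0,1\}^r$. Bob holds a perfect matching of $[r]$ and a bit $w_{ij}$ for each matched pair $i<j$. Either $w_{ij}=x_i\oplus x_j$ for all pairs, or this holds for none. For $r$ divisible by four, distinguishing the two cases has randomized one-way complexity $\Omega(\sqrt r)$ [19, 22].

Use the alphabet $[r]\times\{0,1\}$ and view records as edges of a bipartite graph. For each $i$ and each bit $b$, Alice inserts $((i,b),(i,b\oplus x_i))$. For each matched pair and each $b$, Bob inserts $((i,b),(j,b))$ and $((j,b),(i,b\oplus w_{ij}))$. There are $4r$ records. Following four edges from the left vertex $(i,b)$ leads to the left vertex $(i,b\oplus x_i\oplus x_j\oplus w_{ij})$.

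In the first case, the graph consists of $r$ copies of $K_{2,2}$, so $P$ is a mixture of $r$ products.

In the second case, it consists of $r/2$ cycles of length eight. The biadjacency matrix of each cycle has singular values $2,\sqrt2,\sqrt2,0$. Hence the singular values of $P$ after the largest $r$ sum to $(r/2)\sqrt2/(4r)=\sqrt2/8$. By the Eckart–Young–Mirsky theorem, this bounds from below the nuclear norm of $P-M$ for every $M$ of rank at most $r$. The entrywise $\ell_1$ norm dominates the nuclear norm. Therefore every mixture $M$ of $r$ products has $\mathrm{TV}(P,M)\ge\sqrt2/16>2/25$, and an estimate within $1/25$ separates the cases. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 5.1

Let $m'$ be the power of two with $m\le m'<2m$. We keep one counter for $m$ and build the sketch below for each of the $O(1+\log\bar m)$ possible values of $m'$. The decoder uses the correct copy. Put $L=1+\log_2m'$ and $\xi=\kappa/(1000BS^3)$. Let $\gamma$ be the largest power of two that is at most $\xi^2/(3L)$.

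**One trial.** A trial $\omega=(\ell,\tau,Z)$ for a block $I$ consists of:

- a uniform level $\ell\in\{0,\dots,L-1\}$;
- a uniform integer $\tau\in[2^\ell,2^{\ell+1})$;
- a set $Z\subseteq[d]^I$ whose elements are included pairwise independently, with probability $p=\gamma2^\ell/m'\le\gamma\tau/m$.

We take $Z$ to be the zero set of a uniformly random affine map over $\mathbb F_2$, from binary encodings of $[d]^I$ to $\log_2(1/p)$ bits. Its seed has $O(q\log d\,\log(1/p))$ bits. The trial is *accepted* if $f(Z)\ge\tau$.

Let $A_y$ be the event that $y\in Z$ and $f(y)\ge\tau$. Each integer $1\le\tau\le f(y)$ contributes $L^{-1}2^{-\ell}p=\gamma/(Lm')$ to its probability. Hence
$$\Pr(A_y)=p_0P(y),\qquad p_0=\frac{\gamma m}{Lm'}\ge\frac\gamma{2L}.$$

Define two measures on pairs $(y,\omega)$, breaking ties in a fixed way:
$$\mu(y,\omega)=\Pr(\omega)\,\mathbf 1[\omega\in A_y],$$
$$\nu(y,\omega)=\Pr(\omega)\,\mathbf 1[\omega\text{ is accepted and }y\text{ maximizes }f\text{ on }Z].$$
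We call $\mu/p_0$ the *planted law*. Under it, $y$ has the marginal law given by $P$. Given $y$, every other element belongs to $Z$ with probability at most $\gamma P(y)$, by pairwise independence and $\tau\le f(y)$.

Call $(y,\omega)$ *clean* if $\omega\in A_y$ and $f(Z\setminus\{y\})\le\xi\tau$. The two measures agree on clean pairs. By Markov's inequality, unclean pairs have $\mu$-measure at most $p_0\gamma/\xi\le\xi p_0$. To bound their $\nu$-measure, consider three cases.

- Pairs with $f(y)\ge\tau$ contribute at most $p_0\gamma/\xi$, since $\nu\le\mu$ there.
- Pairs with $(1-\xi)\tau<f(y)<\tau$ contribute at most $2\xi p_0$, since at most $2\xi f(y)$ integers $\tau$ satisfy these inequalities.
- If $f(y)\le(1-\xi)\tau$, then $\sum_{e\in Z}f(e)(f(Z)-f(e))\ge\xi\tau^2$. Given $\ell$ and $\tau$, the left side has expectation at most $p^2m^2\le\gamma^2\tau^2$. These pairs contribute at most $\gamma^2/\xi\le2L\gamma p_0/\xi$.

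The total is at most $3\xi p_0$. Thus the normalized version of $\nu$ is within total variation distance $1-(1-\xi)/(1+3\xi)\le4\xi$ of the planted law. Also, a trial is accepted with probability at least $(1-\xi)p_0\ge\gamma/(4L)$.

**The sketch.** For each index $i\le S$, run $\lceil4L/(\gamma\xi)\rceil$ independent trials. Store the count of every trial set, and of every product of two or three trial sets on disjoint blocks. This has the stated size.

The decoder takes the first accepted set $Z_i$ for each $i$, and reports zeros if some index has none. A given index has none with probability at most $e^{-1/\xi}\le\xi$. We can therefore couple the selected trials with independent planted pairs $(y_i,\omega_i)$ so that all agree and all are clean, except with probability $6\xi S$.

For $h\in\{2,3\}$ indices with disjoint blocks, say $1,\dots,h$, report
$$\widehat W=\frac{P(Z_1\times\dots\times Z_h)}{P(Z_1)\cdots P(Z_h)}.$$
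Under the planted law, define
$$R=\frac{P(Z_1\times\dots\times Z_h)-P(y_1,\dots,y_h)}{P(y_1)\cdots P(y_h)}\ge0.$$
Group the tuples in the numerator by the nonempty set $F$ of positions at which they differ from $(y_1,\dots,y_h)$. Independence of the planted pairs gives
$$\mathbb E[R\mid y_1,\dots,y_h]\le\sum_{\emptyset\ne F\subseteq[h]}\gamma^{|F|}\,\frac{P((y_i)_{i\notin F})}{\prod_{i\notin F}P(y_i)}.$$
Each fraction has expectation one, so $\mathbb ER\le7\gamma$.

For clean pairs, $P(y_i)\le P(Z_i)\le(1+\xi)P(y_i)$. Hence $(1-3\xi)W\le\widehat W\le W+R$, and the error after capping at $B$ is at most $\max\{3\xi B,R\}$. We have $3\xi B\le\kappa$, and there are at most $S^3$ pairs and triples. The total failure probability is at most $6\xi S+7\gamma S^3/\kappa\le0.01$. ∎

### C.2 Proof of Lemma 5.3

By symmetry, assume that $b,c$ label $u$ and $b'$ labels $w$. For $(x,z')\in\Omega_u^{\rm out}$, let
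$$e(x,z')=\sup_{\sigma\ge0}\bigl\{(\Gamma[b]-\Gamma[c])((x,z'),\sigma)-t\|\sigma\|_1\bigr\}.$$
The hypothesis says that $\sum_{x,z'}P(x,z')e(x,z')\le t$.

Fix $x\in\Omega_v^{\rm out}$ and $\rho\ge0$. Given $z'$ and $b'(z')$, put
$$\lambda=W(x,z'),\qquad\rho'=T_u^{\top}\bigl(\rho\circ T_wb'(z')\bigr).$$
Then $\rho\cdot(y\star b'(z'))=\rho'\cdot y$ for every vector $y$. Since the transition matrices are stochastic and $b'$ has mass at most one,
$$\mathbb E\|\rho'\|_1=\rho\cdot T_w\,\mathbb Eb'(z')\le\|\rho\|_1.$$

If $\lambda=0$, then $W(x,z,z')=0$ for all $z$, and $z'$ contributes nothing to either joint profile. If $\lambda>0$, then $W(x,z,z')=\lambda\,W((x,z'),z)$. Omitting the terms with $\lambda=0$, we get
$$
\begin{aligned}
(\Gamma[b,b']-\Gamma[c,b'])(x,\rho)&=\mathbb E_{z',b'}\,\lambda\,(\Gamma[b]-\Gamma[c])\bigl((x,z'),\rho'/\lambda\bigr)\\
&\le\mathbb E_{z'}[\lambda\,e(x,z')]+t\|\rho\|_1 .
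\end{aligned}
$$
The first term on the last line does not depend on $\rho$. Its expectation over $x$ is $\sum_{x,z'}P(x,z')e(x,z')\le t$. ∎

### C.3 Proof of Lemma 5.4

By Hoeffding's inequality, (a) fails with probability at most $2|\mathcal G|e^{-2n\kappa^2/B^2}\le\zeta$.

For (b), let $\mathcal G^\pm=\mathcal G\cup(-\mathcal G)$ and write $\mathbb E_n$ for the sample average. For $h\in\mathrm{conv}\,\mathcal G^\pm$, put $h^*(z)=\max_{a\in\mathcal A}h(z,a)$. Let $k=\lceil32(B/\kappa)^2\ln(2|\mathcal A|)\rceil$, and let $\mathcal H$ be the set of averages of $k$ members of $\mathcal G^\pm$, with repetition allowed. Except with probability $(2|\mathcal G|)^ke^{-n\kappa^2/(8B^2)}\le\zeta$, Hoeffding's inequality gives
$$\mathbb E_n\tilde h^*\le\mathbb E\tilde h^*+\kappa/2\qquad\text{for all }\tilde h\in\mathcal H.$$

Fix a sample with this property, and any $h\in\mathrm{conv}\,\mathcal G^\pm$. Let $\tilde h$ average $k$ independent draws from a mixture representing $h$. For every $z$, the sub-Gaussian maximal inequality gives
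$$\mathbb E_{\tilde h}\max_a|\tilde h(z,a)-h(z,a)|\le B\sqrt{2\ln(2|\mathcal A|)/k}\le\kappa/4.$$
So some $\tilde h\in\mathcal H$ satisfies $\mathbb E|\tilde h^*-h^*|+\mathbb E_n|\tilde h^*-h^*|\le\kappa/2$. It follows that $\mathbb Eh^*\ge\mathbb E_nh^*-\kappa$.

Now fix $a\in\mathcal A^n$. Choosing a maximizing label at each $z$ shows that
$$\min_{h\in\mathrm{conv}\,\mathcal G^\pm}\ \max_b\ \Bigl\{\mathbb E\,h(z,b(z))-\frac1n\sum_ih(z_i,a_i)\Bigr\}\ge-\kappa.$$
The expression is affine in $h$ and in the conditional laws defining $b$, and both range over polytopes. By the minimax theorem, a single labeling $b$ satisfies the inequality for all $h$. Taking $h=\pm g$ shows that $b$ matches $a$. ∎

### C.4 Proofs of Theorem 5.5 and Corollary 5.6

We use four facts that follow directly from Definition 5.2.

- Profiles lie in $[0,1]$, because $\mathbb E_zW(x,z)=\mathbb E_{z,z'}W(x,z,z')=1$.
- Profiles are nondecreasing in $\rho$ and in the labels, and vanish at $\rho=0$.
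- If the labelings have mass at most one, their profiles are $1$-Lipschitz in $\rho$ for the $\ell_1$ norm.
- If $\Gamma\preceq_t\Gamma'$ and $\Gamma'\preceq_{t'}\Gamma''$, then $\Gamma\preceq_{t+t'}\Gamma''$.

Fix $\theta$. We first show that one copy of Algorithm 1 has error at most $40q\kappa\le\varepsilon/2$ with probability at least $0.9$.

**Step 1: The good event.** For a non-root node $u$ with parent $v$ and sibling $w$, let $\mathcal G_u$ consist of the following functions of $(z,a)\in\Omega_u\times\mathcal A$:

1. $a_s$, for $s\in[r]$;
2. $\min\{W(x,z),\rho\cdot a\}$, for $x\in\Omega_u^{\rm out}$ and $\rho\in\mathcal A$;
3. $\min\{W(x,z,z'),\rho\cdot(T_ua\circ T_wa')\}$, for $x\in\Omega_v^{\rm out}$, $z'\in\Omega_w$ and $\rho,a'\in\mathcal A$.

These take values in $[0,B]$, and $|\mathcal G_u|\le G$. Matching at $u$ refers to this family.

Let $\phi^*$ attain $D(\theta)$, and put $b_v^*(z)=\lfloor b_v^{\phi^*}(z)\rfloor$. For a certificate, let $\bar\Gamma_v$ and $\bar J_v$ be defined like $\widehat\Gamma_v$ and $\widehat J_v$, with the exact ratios $W$. They are defined for all $x\in\Omega_v^{\rm out}$. For internal non-root $v$, set
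$$C_v(x)=\max_{\rho\in\mathcal A}(\bar\Gamma_v-\bar J_v)(x,\rho)\in[0,B].$$

Consider the following events under the coupling of Lemma 5.1.

- (E1) All capped ratios are accurate within $\kappa$.
- (E2) For every non-root $v$, the labeling $b_v^*$ matches $(b^*_v(z_{v,i}))_{i\le n}$.
- (E3) For every non-root $v$, every tuple in $\mathcal A^n$ is matched by some labeling.
- (E4) For every certificate and every internal non-root $v$, $\bigl|\frac1N\sum_lC_v(x_{v,l})-\mathbb E_xC_v(x)\bigr|\le\kappa$.

Event (E1) fails with probability at most $0.01$. So does each of (E2) and (E3), by Lemma 5.4 with $\zeta=1/(200q)$. For (E4), condition on all the samples $z_{v,i}$. The function $C_v$ depends on only three tuples of the certificate, so Hoeffding's inequality bounds the failure probability by $2q|\mathcal A|^{3n}e^{-2N\kappa^2/B^2}\le0.01$. From now on, assume all four events.

The second argument of every minimum in Algorithm 1 is at most $B$. Hence (E1) gives, at the sampled $x$ (or $x=\emptyset$ at the root) and for $\rho\in\mathcal A$,
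$$|\widehat\Gamma_v-\bar\Gamma_v|\le\kappa,\qquad|\widehat J_v-\bar J_v|\le\kappa.\tag2$$
Together with (E4), this yields
$$\bigl|\text{left side of (V2)}-\mathbb E_xC_v(x)\bigr|\le3\kappa.\tag3$$

If labelings $b_v$ match the tuples $a_v$ of a certificate, then for all $x$ and all $\rho\in\mathcal A$,
$$|\bar\Gamma_v-\Gamma[b_v]|\le\kappa,\qquad|\bar J_v-\Gamma[b_u,b_w]|\le2\kappa.\tag4$$
The first bound uses tests of type 2. For the second, fix each $(z_{w,j},a_{w,j})$ and replace the sample of $u$ by $b_u$, using tests of type 3. Then fix each outcome $(z,b_u(z))$ and replace the sample of $w$ by $b_w$ in the same way.

**Step 2: The best model gives a good certificate.** Take $a_{v,i}=b_v^*(z_{v,i})$. The labeling $b_v^*$ has mass at most one, so (E2) gives (V1).

Let $v$ be any internal node, with children $u,w$. Call $z\in\Omega_u$ *large* if some entry of $b_u^{\phi^*}(z)$ exceeds $H$, and likewise for $z'\in\Omega_w$. By Markov's inequality, each is large with probability at most $r/H=\kappa$. Therefore
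$$\mathbb E_{x,z,z'}\bigl[W(x,z,z')\,\mathbf 1\{z\text{ or }z'\text{ is large}\}\bigr]=P(z\text{ or }z'\text{ is large})\le2\kappa.$$
If neither is large, rounding changes each entry of the $\star$-product by at most $2H\eta$. It changes the inner product with $\rho\in\mathcal A$ by at most $2rH^2\eta=\kappa$. Thus
$$\mathbb E_x\max_{\rho\in\mathcal A}\bigl(\Gamma[b_u^{\phi^*},b_w^{\phi^*}]-\Gamma[b_u^*,b_w^*]\bigr)(x,\rho)\le3\kappa.\tag5$$

If $v$ is not the root, monotonicity and (1) give $\Gamma[b_v^*]\le\Gamma[b_u^{\phi^*},b_w^{\phi^*}]$. So $\mathbb E_xC_v\le6\kappa$ by (4) and (5), and (3) gives (V2). The certificate is valid.

At the root, replacing $\pi$ by $\lfloor\pi\rfloor$ in (1) costs at most $r\eta\le\kappa$. Applying (5), (4) and (2) in turn, the value of the certificate is at least
$$1-D(\theta)-7\kappa.$$

**Step 3: Every valid certificate gives a model.** Take a valid certificate, and use (E3) to choose matching labelings $b_v$. By (V1) and the tests of type 1, each has mass at most $1+2\kappa$. Hence $c_v=b_v/(1+2\kappa)$ has mass at most one. Moreover,
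$$\Gamma[c_v]\le\Gamma[b_v],\qquad\Gamma[c_u,c_w]\ge\frac{\Gamma[b_u,b_w]}{(1+2\kappa)^2}\ge\Gamma[b_u,b_w]-4\kappa.\tag6$$
For an internal non-root node $v$, combining (V2), (3), (4) and (6) gives
$$\mathbb E_x\max_{\rho\in\mathcal A}(\Gamma[c_v]-\Gamma[c_u,c_w])(x,\rho)\le(9+3+3+4)\kappa=19\kappa.$$

We extend this to all $\rho\ge0$. If $\|\rho\|_1\le H$, replacing $\rho$ by $\lfloor\rho\rfloor$ lowers $\Gamma[c_v]$ by at most $r\eta\le\kappa$ and does not raise $\Gamma[c_u,c_w]$. If $\|\rho\|_1>H$, then $\kappa\|\rho\|_1>1\ge\Gamma[c_v]$. The maximum over $\mathcal A$ is nonnegative, so the two cases give
$$\Gamma[c_v]\preceq_{20\kappa}\Gamma[c_u,c_w].\tag7$$

Now choose emissions $\phi$ such that, for every leaf $k$,
$$\phi_k(z\mid s)\ge P(z)\,\mathbb E[c_k(z)_s\mid z]\qquad(z\in\Omega_k,\ s\in[r]).$$
This is possible because the right side sums over $z$ to at most one. The minimum in Definition 5.2 is concave and nondecreasing in the label. Jensen's inequality therefore gives $\Gamma[c_k]\le\Gamma[b_k^\phi]$ everywhere.

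We claim that every non-root node satisfies
$$\Gamma[c_v]\preceq_{t_v}\Gamma[b_v^\phi],\qquad t_v=20\kappa(|I_v|-1).$$
We have just proved this for leaves. If it holds for the children $u,w$ of $v$, two applications of Lemma 5.3 and identity (1) give
$$\Gamma[c_u,c_w]\ \preceq_{t_u}\ \Gamma[b_u^\phi,c_w]\ \preceq_{t_w}\ \Gamma[b_u^\phi,b_w^\phi]=\Gamma[b_v^\phi].\tag8$$
Since $t_v=t_u+t_w+20\kappa$, relation (7) completes the induction.

Relation (8) also holds at the root, where $t_u+t_w=20\kappa(q-2)$ and $x$ takes a single value. As $\lfloor\pi\rfloor\le\pi$ and $\|\lfloor\pi\rfloor\|_1\le1$,
$$\Gamma[c_u,c_w](\emptyset,\lfloor\pi\rfloor)\le1-\mathrm{TV}(P,M_{\theta,\phi})+40\kappa(q-2).$$
By (2), (4) and (6), the value of the certificate exceeds the left side by at most $7\kappa$. It is thus at most $1-D(\theta)+40q\kappa$. Together with Step 2, this proves the claim for fixed $\theta$.

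**Step 4: All hidden parameters at once.** Let $K=\lceil2qr/\varepsilon\rceil$. By a fixed rule, round $\pi$ and each row of each $T_v$ to a probability vector with entries in $K^{-1}\mathbb Z$, changing every entry by less than $1/K$. Call the result $\theta'$. Each vector moves by at most $r/(2K)\le\varepsilon/(4q)$ in total variation. Coupling the hidden states over the $2q-1$ nodes gives $\mathrm{TV}(M_{\theta,\phi},M_{\theta',\phi})\le\varepsilon/2$ for all $\phi$. Hence $|D(\theta)-D(\theta')|\le\varepsilon/2$.

There are at most $(K+1)^{2qr^2}$ rounded parameters. Keep $O(qr^2\log K+\log(1/\delta))$ independent copies of the sketch, and let $\widehat D(\theta)$ be the median of their outputs on $\theta'$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all these medians are within $\varepsilon/2$ of $D(\theta')$. This gives the stated accuracy.

**Step 5: Resources.** Each copy applies Lemma 5.1 with $S\le2qn+qN$, so the sketch has the stated size. An update evaluates the hash functions and changes the affected counters. A certificate has $O(qn\log|\mathcal A|)$ bits. The decoder enumerates certificates and vectors $\rho\in\mathcal A$ while reusing space, and works with rationals of polynomial length. Its space is polynomial in the sketch size. Its time is larger by a factor of at most $|\mathcal A|^{2qn+1}=d^{\mathrm{poly}(q,r,1/\varepsilon)}$ than a polynomial in that size. This proves Theorem 5.5. ∎

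**Proof of Corollary 5.6.** The function $\widehat D$ takes finitely many values, so it attains its minimum on $\Theta$. The uniform bound gives $|\min_\Theta\widehat D-\inf_\Theta D|\le\varepsilon$, and therefore
$$D(\hat\theta)\le\widehat D(\hat\theta)+\varepsilon\le\inf_\Theta D+2\varepsilon.$$
The rounding in Step 4 leaves identity matrices unchanged, so it preserves each class of Appendix A. For these classes, the minimum is found by enumerating their rounded parameters in polynomial space. ∎
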